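# Gain Scheduling without Adaptation: Memoryless Control of Continuous-time Polytopic Systems with at Least Four Known Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gain scheduling stabilizes a polytopic system by estimating its unknown parameter. We show that no estimator is needed, and no memory or explicit time dependence either, when the parameter is constant and the input matrix is known and has rank at least four. If each plant of the polytope is stabilizable, one globally Lipschitz state feedback $u=k(x)$ makes all of them globally exponentially stable. This feedback can also reproduce, to any accuracy, the state trajectories of any continuous stabilizing gain schedule that depends only on the reachable part of the plant. The statement is false for one input, and false in general for an uncertain input matrix, where a number of controller states independent of the number of vertices suffices. Ranks two and three remain open. The results establish existence and do not bound the control effort.

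**Key words:** Adaptive control; Robust control; Simultaneous stabilization; Continuous-time systems; Nonlinear feedback.

## 1 Introduction

A basic question about an uncertain plant is what kind of controller it takes to stabilize it. For a polytopic model the simplest candidate is a constant gain, which can fail even when every plant in the polytope is stabilizable.

The usual remedy is adaptation. Campos et al. (2021) schedule a family of gains on a parameter estimate, and Oliveira et al. (2025) propose relaxed linear matrix inequalities for that design. Stabilizability of each plant is enough for switching controllers (Mårtensson, 1985; Fu and Barmish, 1986), and periodic controllers with memory can approach the known-parameter performance (Miller, 2006). All these controllers have internal states.

Less is known about what a memoryless, time-invariant feedback can do. Blanchini (2000) showed that it matches gain scheduling under arbitrarily fast parameter variations, and Alves Lima et al. (2026) showed that memory is useless under arbitrary switching. These results leave out the polytopes that can be stabilized for constant parameters but not under arbitrary variations. For finitely many plants, Petersen (1987) gave a sufficient condition. The general result of Ho-Mock-Qai and Dayawansa (1999), for countable families, gives stability without convergence, and their exponential result uses time-varying feedback. Recent work points to a need for memory. It enlarges the class of families that linear feedback can stabilize (Zeng et al., 2026), and in discrete time a compact set of stabilizable plants may require a controller that is both nonlinear and dynamic (Shakouri et al., 2026).

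In this work we prove that, for continuous-time polytopes with a constant parameter and a known input matrix of rank at least four, memoryless feedback loses nothing in stabilizability or decay rate. It can even follow the state trajectories of a controller scheduled on the true reachable dynamics. The number of states and of vertices is arbitrary, and no initial state is excluded. Section 4 gives polytopes covered by this result for which no constant gain works and no common Lyapunov function exists. It also shows that neither hypothesis on the input matrix can simply be dropped.

The idea is to let the feedback oscillate in space. Each plant crosses the oscillations at its own speed, so their mean effect depends on the parameter. The difficulty is that the trajectories must never stop crossing them, and this is where convexity and the four inputs are used. We borrow Lie bracket averaging (Kurzweil and Jarník, 1987; Sussmann and Liu, 1991), perturbed test functions (Kushner, 1984), approximate selections (Cellina, 1969) and convex integration (Gromov, 1986; McDuff, 1987). That oscillations in *time* can produce a plant-dependent feedback is known from Scheinker and Krstić (2013).

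**Notation.** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. Vector fields act on functions by differentiation in $x$, and $[Y_1,Y_2]=Y_1Y_2-Y_2Y_1$. A cutoff is a smooth, compactly supported function with values in $[0,1]$. The unit simplex of $\mathbb R^r$ is $\Omega_r$.

## 2 Problem Statement

Consider the system
$$\dot x=A(\alpha)x+B(\alpha)u,\qquad [A(\alpha)\ \ B(\alpha)]=\sum_{i=1}^r\alpha_i[A_i\ \ B_i],\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, and $\alpha\in\Omega_r$ is constant and unknown. If $\alpha$ were measured, one could apply a gain schedule $u=K(\alpha)x$. Adaptive schemes replace $\alpha$ by an estimate. We allow only $u=k(x)$.

**Problem 1.** Find a globally Lipschitz $k$ and constants $C,\lambda>0$ such that the solutions of (1) with $u=k(x)$ satisfy $|x(t)|\le C\exp(-\lambda t)|x(0)|$ for all $\alpha$, $x(0)$ and $t\ge0$.

**Assumption 1.** $B(\alpha)=B$ is constant and has rank $m\ge4$.

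After linear changes of state and input, we take $x=(z,v)$ with $v\in\mathbb R^m$ and $B=[0\ \ I_m]^T$. Then $\dot z=\zeta(\alpha,x)$ is affine in $\alpha$ and independent of $u$. Define
$$\mu(\alpha)=\big(A(\alpha)B,\dots,A(\alpha)^nB\big).$$
Two parameters have the same $\mu$ exactly when their plants have the same reachable subspace and their matrices $A$ agree on it. The level sets of $\mu$ are convex, being given by the affine equations $A(\alpha)\mu_{j-1}=\mu_j$ with $\mu_0=B$.

The next section solves Problem 1 under Assumption 1.

## 3 Memoryless Design

We start from a gain schedule and remove its dependence on $\alpha$ through finitely many approximations. Some terminology is needed.

Identifying $x$ with $2x$ turns $\mathbb R^n\setminus\{0\}$ into a compact manifold $Q$. Put $M=\Omega_r\times Q$. Small balls serve as charts, and objects defined over a chart are extended by dilation.

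A *feedback* is a smooth map $u(\alpha,x)$, $x\neq0$, with $u(\alpha,2x)=2u(\alpha,x)$. Its closed-loop field is $f_u=A(\alpha)x+Bu$. An $\mathbb R^m$-valued map $w$ is identified with the *vertical* field $w^T\partial_v$, so that $f_{u+w}=f_u+w$. A feedback is *blind* if it does not depend on $\alpha$. It is *admissible* if $u/|x|$ is a smooth function of
$$\iota(\alpha,x)=\big(x,\ A(\alpha)x/|x|,\ \mu(\alpha)\big),\qquad x\in Q .$$
Since $\partial_v(Ax)=AB$ is part of $\mu$, smooth functions of $\iota$ over a chart are closed under $\partial_v$.

A *test function* is a smooth vector-valued $V(\alpha,x)$ for which $V(\alpha,2x)-V(\alpha,x)$ is constant. We call $u$ a *limit* of a set $\mathcal U$ of feedbacks if, for every test function $V$ and every $\delta>0$, there are $u'\in\mathcal U$ and a smooth $h$ on $M$ with
$$|h|<\delta,\qquad |f_{u'}(V+h)-f_uV|<\delta\quad\text{on }M.\tag{2}$$
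Uniform limits on $M$ are limits. Limits of limits are limits, because $V+h$ is again a test function.

A *clock* for $u$ on an open set $G\subset M$ is a smooth function $\tau$ whose *rate* $f_u\tau$ is positive on $G$. For a linear form $\tau$, write $H_\tau=\{e\in\mathbb R^m:e\tau=0\}$.

The first lemma is bracket averaging, with a clock in place of time.

**Lemma 1** (adapted from Kurzweil and Jarník, 1987). *Let $\tau$ be a clock for $u$ on $G$, with rate $s$. Let $Y_1,Y_2$ be vertical fields with compact support in $G$ and $Y_i\tau=0$. Then $u+s[Y_1,Y_2]$ is a limit of the feedbacks*
$$u_\omega=u+s\sqrt{2\omega}\,\big(\cos(\omega\tau)Y_1+\sin(\omega\tau)Y_2\big).$$

**Proof.** Put $Y=\cos\theta\,Y_1+\sin\theta\,Y_2$ and $Z=\sin\theta\,Y_1-\cos\theta\,Y_2$. The function $2YZV+[Y_1,Y_2]V$ has mean zero in $\theta$. Let $h_2$ be its primitive vanishing at $\theta=0$, and set $h=-\sqrt{2/\omega}\,ZV+h_2/\omega$, evaluated at $\theta=\omega\tau$. Since $f_{u_\omega}\tau=s$ and $\partial_\theta Z=Y$, the terms of order $\sqrt\omega$ cancel, leaving
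$$f_{u_\omega}(V+h)=f_uV+s[Y_1,Y_2]V+O(\omega^{-1/2}).\qquad\square$$

Oscillations built on one clock may stop another. The second lemma separates their supports. Let $\pi$ be either $\iota$ or the projection $M\to Q$. A *$\pi$-set* is a preimage under $\pi$. Supports of functions of $\pi$ are taken in the target of $\pi$ and pulled back.

**Lemma 2.** *Let $u_0,u$ be admissible and equal outside a compact $\pi$-set. Suppose this set is covered by open $\pi$-sets $G$, each lying over a chart. Suppose each $G$ carries two linear forms, with independent vertical parts, that are clocks on $G$ for both $u_0$ and $u$.*

*Then $u$ is a limit of admissible feedbacks $u_0+\sum_iw_i$ in which the $w_i$ vanish outside pairwise disjoint compact $\pi$-sets $S_i$. Each $S_i$ lies in one of the sets $G$, and $w_i\tau_i=0$ for one of the two clocks $\tau_i$ of that set.*

**Proof.** The two clocks of a set $G$ satisfy $H_\tau+H_{\tau'}=\mathbb R^m$. A partition of unity therefore gives a finite sum $u-u_0=\sum W_i$ with $W_i\tau_i=0$. Here $W_i$ is an admissible field multiplied by a cutoff $\phi_i(\pi)$ supported in one $G$. Let $\chi_i(\pi)$ be a cutoff supported in the same $G$ and equal to one near $\operatorname{supp}\phi_i$.

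Divide each term by $N$ and repeat the whole sequence $N$ times. The tails $R_i=\sum_{l\ge i}W_l$ of the new sequence are within $O(1/N)$ of the segment $[0,u-u_0]$. Fix $N$ so large that
$$(f_{u_0}+tR_{i+1})\tau_i>0\quad\text{on }\operatorname{supp}\chi_i,\qquad 0\le t\le1.\tag{3}$$

We treat the terms in order. Suppose we have reached
$$u_i=u_0+\sum_{l<i}w_l+b_iR_i,$$
where $b_i(\pi)\in[0,1]$ is smooth and vanishes near $S_1,\dots,S_{i-1}$. Initially $b_1=1$.

Choose smooth periodic functions $a\ge0$ and $\hat a\in[0,1]$ such that $a$ has mean one, $\hat a=1$ near $\operatorname{supp}a$, and $\operatorname{supp}\hat a$ fills a fraction $\delta$ of the period. With $s_0=f_{u_0}\tau_i$ and $s_1=(f_{u_0}+b_iR_{i+1})\tau_i$, define
$$w_i=\frac{s_0}{s_1}\,a(\omega\tau_i)\,b_iW_i,\qquad b_{i+1}=b_i\big(1-\chi_i\hat a(\omega\tau_i)\big),$$
and $S_i=\operatorname{supp}\big(a(\omega\tau_i)b_i\phi_i\big)$. This set misses the earlier ones, and $b_{i+1}$ vanishes near it.

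It remains to show that $u_i$ is a limit of the resulting feedbacks $u_{i+1}$. Write $f_{u_{i+1}}=F(\omega\tau_i)$, where
$$F(\theta)=f_{u_i}-b_i\Big[\Big(1-\frac{s_0}{s_1}a(\theta)\Big)W_i+\chi_i\hat a(\theta)R_{i+1}\Big].$$
On $\operatorname{supp}(b_i\chi_i)$ the rate $F\tau_i$ lies between $s_0$ and $s_1$, which are positive by (3). It equals $s_1$ when $\hat a=0$, and $s_0$ when $aW_i\ne0$. Hence $q=(f_{u_i}V-FV)/F\tau_i$, extended by zero, has $\theta$-mean $\bar q=O(\delta)$. If $h(\theta)=\int_0^\theta(q-\bar q)$, then
$$f_{u_{i+1}}\big(V+\omega^{-1}h(\omega\tau_i)\big)=f_{u_i}V-\bar q\,F\tau_i+O(1/\omega).$$
Take $\delta$ small and then $\omega$ large. $\square$

The next two lemmas supply the topology.

**Lemma 3** (adapted from Cellina, 1969). *Let $Y$ be a compact subset of a manifold, and let $\Phi$ be continuous on $\Omega_r\times Y$. Suppose $\{\alpha:\Phi(\alpha,y)=0\}$ is nonempty and convex for every $y$. For every $\delta>0$ there is a continuous $\Omega_r$-valued $\beta$, defined near $Y$, with $|\Phi(\beta(y),y)|<\delta$ on $Y$.*

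**Proof.** Cover $Y$ by balls of radius $1/j$ centred in $Y$, choose a zero at each centre, and let $\beta_j$ combine these zeros by a partition of unity. If $y_j\to y$, the zeros active at $y_j$ approach the zero set of $\Phi(\cdot,y)$, by compactness. By convexity so does $\beta_j(y_j)$. Thus $\Phi(\beta_j(y_j),y_j)\to0$, and a large $j$ will do. $\square$

To a smooth $\mathbb R^m$-valued function $c$ of $x\in Q$, or of $(x,\mu)$, associate the form $\gamma=c^Tdv$. Call $c$ *twisted* if $\gamma\wedge d_v\gamma$ vanishes nowhere, where $d_v$ is the exterior derivative in $v$.

**Lemma 4** (adapted from Gromov, 1986; McDuff, 1987). *If $m\ge4$, a continuous nonvanishing $c$ can be approximated uniformly, near any compact subset of its domain, by twisted functions of the same variables.*

**Proof.** We use Gromov's theorem that an open ample first-order differential relation with a continuous section has a smooth solution (see Eliashberg and Mishachev, 2002, Chapter 18). A *principal subspace* of the space of 1-jets is obtained by fixing the base point, the value, and the derivative on a hyperplane $\ker\xi$. A relation is *ample* if every path component of its intersection with a principal subspace has that whole subspace as convex hull.

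Apply the theorem to the relation $|c'-c|<\delta$, $\gamma'\wedge d_v\gamma'\ne0$. Along a principal subspace, $\gamma'\wedge d_v\gamma'$ varies by $\gamma'\wedge\xi_v\wedge a$, where $a\in\mathbb R^m$ and $\xi_v$ is the vertical part of $\xi$. This linear map of $a$ has rank $0$ or $m-2\ge2$. The intersection is therefore empty, everything, or the complement of an affine subspace of codimension at least two. So the relation is ample.

A continuous section is given by the value $c$ and a formal derivative whose $d_v\gamma$ is $(dv_1\wedge dv_2+dv_3\wedge dv_4)/|x|$. Indeed, this form has nonzero wedge product with every nonzero covector. $\square$

Twisting lets us confine the velocity to a half-space while barely changing the trajectories.

**Lemma 5.** *Let $Z$ be a compact $\iota$-set, $c$ twisted near $Z$, and $u$ admissible. Suppose*
$$f_u\notin\{-tBc:t\ge0\}\quad\text{on }Z.\tag{4}$$
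*Then $u$ is a limit of admissible feedbacks $u'$ with $\gamma(f_{u'})>0$ on $Z$.*

**Proof.** Let $\chi(\iota)$ be a cutoff equal to one on $Z$ and supported where $c$ is twisted and (4) holds. Put $u_0=u+L\chi|x|c$, with $L>0$ so large that $\gamma(f_{u_0})>0$ on $Z$.

At each point of $\operatorname{supp}\chi$ the segment $[f_u,f_{u_0}]$ misses zero. The linear forms $\tau$ that are positive at both ends thus make up a nonempty open set. Since $m\ge4$, those with $d_v\tau\wedge\gamma\wedge d_v\gamma\neq0$ at the point are dense. Choose two of them with independent vertical parts.

For each of the two, $\gamma\wedge d_v\gamma$ is nonzero on $H_\tau$. So there are $e_1,e_2,e_3\in H_\tau$ such that, at the point, $\gamma(e_1)=\gamma(e_2)=0$, $\gamma(e_3)\ne0$ and $d_v\gamma(e_1,e_2)\ne0$. On a small open $\iota$-set $G$ around the point, the fields $Y_j=e_j-\gamma(e_j)e_3/\gamma(e_3)$, $j=1,2$, satisfy
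$$Y_j\tau=0,\qquad\gamma(Y_j)=0,\qquad\gamma([Y_1,Y_2])\ne0 .$$

Apply Lemma 2 with these sets, and consider one term $w_i$. Let $s=f_{u_0}\tau_i$. Let $\chi'(\iota)$ be a cutoff in $G$ that equals one on $S_i$, the supports of these cutoffs being disjoint for different $i$. With $a=\gamma(w_i)/\big(s\,\gamma([Y_1,Y_2])\big)$,
$$w_i=s[aY_1,\chi'Y_2]+w_i',\qquad \gamma(w_i')=0,\quad w_i'\tau_i=0 .$$
Lemma 1 replaces the bracket by an admissible combination of $Y_1$ and $Y_2$. Once this is done for each $i$, we have $\gamma(f_{u'})=\gamma(f_{u_0})$ on $Z$. $\square$

The last lemma removes the parameter wherever all the plants share a clock.

**Lemma 6.** *Let $G$ be open in a chart of $Q$, and let the feedback $u_0$ be blind over $G$. Let a linear form $\tau$ with nonzero vertical part be a clock for $u_0$ on $\Omega_r\times G$. Let $w$ be admissible, $H_\tau$-valued and compactly supported over $G$. Then $u_0+w$ is a limit of feedbacks $u_0+w'$ with $w'$ blind and compactly supported over $G$.*

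**Proof.** Write $H=H_\tau$. Fix a unit normal $b\in\mathbb R^m$ to $H$ and a unit vector $e_0\in H$. Add to $u_0$ the uniformly small term $\delta\sin(e_0^Tv/\delta)b$, multiplied by a blind cutoff equal to one near $\operatorname{supp}w$, and shrink $G$. We may then assume that $\nu=b^Tu_0$ satisfies
$$(e_0^2\nu)^2+(e_0^3\nu)^2>0\quad\text{on }\bar G,\tag{5}$$
where $e_0^j$ denotes repeated differentiation. We may also assume that $s=f_{u_0}\tau$ is positive over $\bar G$. Adding $H$-valued fields to $u_0$ does not change $s$.

A *list* $\Psi$ is a finite family of smooth functions on $\Omega_r\times G$ that includes the coordinates of $x$. Smooth functions of $\Psi$ are called *known*. Let $\mathcal U(\Psi)$ consist of the feedbacks $u_0+w$ with $w$ known, $H$-valued and compactly supported over $G$. Call $\sigma$ *removable* over $\Psi$ if every member of $\mathcal U(\Psi\cup\{\sigma\})$ is a limit of $\mathcal U(\Psi)$. We prove three rules.

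- **(a)** $1/s$ is removable.
- **(b)** If $1/s$ and $\psi$ are known and $e\in H$, then $e\psi$ is removable.
- **(c)** Suppose $1/s$, $\psi$ and all $\eta\psi$ with $\eta\in H$ are known, and $e\psi=0$ for some unit $e\in H$. Then $f_{u_0}\psi$ is removable.

*A replacement.* For orthogonal unit vectors $e,\eta\in H$, compactly supported $p,q$, and $t=e^Tv/\delta$, direct computation gives
$$pq\,e=[p\cos t\,e,\ \delta q\sin t\,e]+O(\delta),$$
$$pq\,\eta=[p\cos t\,e,\ \delta q\sin t\,\eta]-[p\sin t\,e,\ \delta q\cos t\,\eta]+O(\delta).$$
Now let $\eta=e$ or $\eta\perp e$. Let $\tau'$ be a clock near the supports, with rate $s'$ and $e\tau'=\eta\tau'=0$. Apply the identities to $p/s'$ and $q/s'$, and then use Lemma 1. In the sense of limits, this permits the replacement
$$\frac{pq}{s'}\,\eta\ \longmapsto\ a_1p\,e+a_2q\,\eta,\tag{6}$$
where $a_1,a_2$ are smooth functions of $x$ and $\tau'$.

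By the Weierstrass theorem, it suffices in each rule to treat finite sums of terms $\sigma^jg\,\eta$. Here $g$ is known and compactly supported, and $\eta$ belongs to an orthonormal basis of $H$. Below, $\chi(x)$ is a cutoff equal to one on $\operatorname{supp}g$.

*Rule (a).* Use (6) with $\tau'=\tau$, $e=\eta$, $p=\sigma^{j-1}g$ and $q=\chi$. This lowers the degree $j$, and repetition brings it to zero.

*Reduction for (b) and (c).* For $j\ge2$, use (6) with $\tau'=\tau$, $e=\eta$, $p=\sigma^{j-1}gs$ and $q=\sigma\chi$. Repetition brings all degrees to at most one. Now let $e$ be the vector named in the rule, normalized and included in the basis. For a term $\sigma g\,\eta$ with $\eta\perp e$, use (6) with $p=\sigma gs$ and $q=\chi$. We are left with $u_0+w_0+\sigma g\,e$, where $w_0$ and $g$ are known.

*Rule (b).* With $g_1=g/s$,
$$\sigma g\,e=\tfrac s2\big([g_1e,\psi\chi e]-[\psi g_1e,\chi e]\big).$$
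Two applications of Lemma 1 replace this by known terms.

*Rule (c).* For small $\delta$, the function $\tau'=\tau+\delta\psi$ is a known clock near the supports. Its rate $s'=s+\delta(\sigma+w_0\psi)$ is unaffected by multiples of $e$. Moreover,
$$\sigma g=\frac{s^2g}{\delta}\Big(\frac1s-\frac1{s'}\Big)-g\,(w_0\psi)+O(\delta).$$
Apart from the error, the only term on the right that is not known is $p/s'$, with $p=-s^2g/\delta$. It is removed by (6) with $\eta=e$ and $q=\chi$.

*Building the list.* Start with $x$ and adjoin $1/s$. Each coordinate of $x$ is annihilated by some unit $e\in H$, because $\dim H\ge2$. By (c) we may adjoin the entries of $Ax+Bu_0$, so $Ax$ becomes known.

Suppose $A^jx$ is known, and let $P=I-bb^T$. By (b), adjoin the entries of $A^jBP$. Then $\psi=A^j(x-BPv)$ is known and is annihilated by $H$. By (c), adjoin the entries of
$$f_{u_0}\psi=A^{j+1}x+\nu A^jBb-A^jBPB^TAx .$$
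The last term is known, hence so is $\varphi=A^{j+1}x+\nu A^jBb$. By (b), adjoin $e_0\varphi$, $e_0^2\varphi$ and $e_0^3\varphi$. The last two equal $(e_0^2\nu)A^jBb$ and $(e_0^3\nu)A^jBb$. By (5), $A^jBb$ is now known, and therefore so are $A^jB$ and $A^{j+1}x$.

After finitely many steps $\iota$ is known, so $u_0+w\in\mathcal U(\Psi)$. Removing the adjoined functions in reverse order concludes the proof. $\square$

We can now state the main result.

**Theorem 7.** *Let Assumption 1 hold and let $\lambda>0$. Let $K(\alpha)$ be a continuous gain schedule that depends on $\alpha$ only through $\mu(\alpha)$. Put $A_K(\alpha)=A(\alpha)+BK(\alpha)$, and suppose $A_K(\alpha)+\lambda I$ is Hurwitz for all $\alpha\in\Omega_r$.*

*Then, for every $\varepsilon>0$, there is a globally Lipschitz $k$, smooth away from the origin and with $k(2x)=2k(x)$, such that all solutions of $\dot x=A(\alpha)x+Bk(x)$ satisfy*
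$$\big|x(t)-\exp(A_K(\alpha)t)\,x(0)\big|\le\varepsilon\exp(-\lambda t)\,|x(0)|\tag{7}$$
*for all $t\ge0$ and all constant $\alpha\in\Omega_r$.*

**Proof.** *Step 1: a finite horizon suffices.* By compactness there is $T>0$ with $\|\exp(A_KT)\|\le\rho/2$ for all $\alpha$, where $\rho=\exp(-\lambda T)$. Suppose that, for some $\delta\le\rho/2$,
$$|x(t)-\exp(A_Kt)x(0)|\le\delta|x(0)|,\qquad 0\le t\le T,\tag{8}$$
for all $\alpha$ and $x(0)$. Then $|x(jT)|\le\rho^j|x(0)|$. The error $d_j$ at time $jT$ obeys $d_{j+1}\le\rho d_j/2+\delta\rho^j|x(0)|$, so $d_j\le2\delta\rho^{j-1}|x(0)|$. Applying (8) between these times gives (7) when $\delta$ is small.

It thus suffices to obtain (8) for every $\delta>0$. By the Weierstrass theorem we may assume that $K$ is a polynomial in $\mu$. Then $u^*=Kx$ is admissible.

*Step 2: a homotopy.* Define the compact sets
$$\mathcal E=\{(\alpha,x)\in M:\zeta(\alpha,x)=0\},\qquad \mathcal X=\text{the projection of }\mathcal E\text{ on }Q.$$
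Write $A_K(\alpha)x=(\zeta(\alpha,x),y(\alpha,x))$. Since $A_K$ is invertible, there is $\kappa>0$ with
$$|\zeta|+|y|\ge\kappa|x|.\tag{9}$$

If $(\alpha,x)\in\mathcal E$, then $A(\alpha)x\in\operatorname{im}B$. The map induced by $A(\alpha)$ modulo the reachable subspace is Hurwitz, so $x$ lies in that subspace. Hence $A_K(\alpha')x=A_K(\alpha)x$ whenever $\mu(\alpha')=\mu(\alpha)$.

The level sets of $\mu$ are convex, so Lemma 3 gives $\beta$ with $\mu(\beta(\mu))$ as close to $\mu$ as we wish. By the last observation and compactness, we can make
$$|A_K(\beta(\mu(\alpha)))x-A_K(\alpha)x|\le\tfrac\kappa2|x|\quad\text{on }\mathcal E.\tag{10}$$
The sets $\{\alpha:\zeta(\alpha,x)=0\}$ are convex too. Lemma 3 gives $\hat\alpha(x)$ with $|\zeta(\hat\alpha(x),x)|\le\kappa|x|/2$ on $\mathcal X$. Set
$$c_t(x,\mu)=y\big((1-t)\beta(\mu)+t\hat\alpha(x),\,x\big)/|x|,\qquad0\le t\le1 .$$
Because $\zeta$ is affine in $\alpha$, (9) and (10) give $|c_t|\ge\kappa/2$ on $\mathcal E$. They also give $c_0^Ty>0$ there. The function $c_1$ depends on $x$ alone.

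Sample this homotopy finely and apply Lemma 4. We obtain functions $c^{(0)},\dots,c^{(N)}$, twisted near $\mathcal E$, such that
$$y^Tc^{(0)}>0,\qquad (c^{(j)})^Tc^{(j+1)}>0\quad\text{on }\mathcal E.$$
The last one, $c=c^{(N)}$, depends only on $x$ and is twisted near $\mathcal X$.

*Step 3: a common half-space.* Suppose an admissible $u$ satisfies $(c^{(j)})^TB^Tf_u>0$ on $\mathcal E$, as $u^*$ does for $j=0$. Then (4) holds on $\mathcal E$ for $c^{(j+1)}$. By Lemma 5 and induction, $u^*$ is a limit of admissible feedbacks with $c^TB^Tf_u>0$ on $\mathcal E$.

Each of these satisfies (4) for $c$ on all of $\Omega_r\times\mathcal X$, since $f_u$ is not vertical off $\mathcal E$. One more application of Lemma 5 shows that $u^*$ is a limit of admissible feedbacks $u$ with
$$c(x)^TB^Tf_u(\alpha,x)>0\quad\text{for all }\alpha\in\Omega_r,\ x\in\mathcal X.\tag{11}$$

*Step 4: removing the parameter.* Fix such a $u$. Let $u_0$ be a blind feedback equal to $L|x|c(x)$ near $\mathcal X$, with $L$ so large that $u_0$ also satisfies (11).

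Every $x_0\in Q$ has a linear form that is positive on $f_u(\alpha,x_0)$ and $f_{u_0}(\alpha,x_0)$ for all $\alpha$. If $x_0\in\mathcal X$, take $c(x_0)^Tv$. Otherwise the compact convex set $\zeta(\Omega_r,x_0)$ misses zero, and a separating form in $z$ will do. Positivity persists near $x_0$ and under small changes of the form, so we can choose two such forms with independent vertical parts.

Apply Lemma 2 with $\pi$ the projection on $Q$. Then apply Lemma 6 to each $w_i$ in turn, in disjoint neighbourhoods of the sets $S_i$. It follows that $u^*$ is a limit of blind feedbacks $k$. With $k(0)=0$, each of them is globally Lipschitz, because $Dk(2x)=Dk(x)$.

*Step 5: trajectories.* Take $V=(\log|x|,x/|x|)$, and a blind $k$ satisfying (2) with tolerance $\delta'$. Along its closed-loop solutions,
$$\Big|V(x(t))-V(x(0))-\int_0^t(f_{u^*}V)(\alpha,x(t'))\,dt'\Big|\le\delta'(2+t).$$
Along $\exp(A_Kt)x(0)$ the left side is zero. Also, $f_{u^*}V$ is a Lipschitz function of $V$, uniformly in $\alpha$. By Gronwall's inequality, the values of $V$ on the two trajectories differ by $O(\delta')$ on $[0,T]$, uniformly in $\alpha$ and $x(0)$. This gives (8). $\square$

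**Remark 8.** If every plant is controllable, $\mu$ determines $A$, so Theorem 7 covers every continuous stabilizing schedule that is a function of the plant. Only the state is reproduced: the input oscillates, and its amplitude may be very large. Since $k$ is Lipschitz, the contraction in Step 1 survives sufficiently slow variations of $\alpha$, but we give no estimate of the tolerable rate.

**Corollary 9.**

*(i) Under Assumption 1, Problem 1 is solvable if and only if every pair $(A(\alpha),B)$ is stabilizable. A rate $\lambda>0$ is attainable whenever all uncontrollable modes of all the plants have real part less than $-\lambda$.*

*(ii) Without Assumption 1, suppose every pair $(A(\alpha),B(\alpha))$ is stabilizable. Then a globally Lipschitz time-invariant controller with $\max\{n_u,4\}$ states makes the origin of the whole closed loop globally exponentially stable for every constant $\alpha$.*

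**Proof.** (i) Necessity holds because no input affects the uncontrollable modes. For sufficiency, compactness provides a $\lambda>0$ as in the statement. Let $K_0(\alpha)$ be the linear quadratic optimal gain of $(A(\alpha)+\lambda I,B)$ with identity weights, which is continuous in $\alpha$. Put $K=K_0\circ\beta\circ\mu$, where $\beta$ is an approximate inverse of $\mu$ from Lemma 3.

We claim that $A_K+\lambda I$ is Hurwitz for all $\alpha$ once the tolerance is small. Otherwise compactness yields $\alpha,\alpha'$ with the same $\mu$ for which $A(\alpha)+\lambda I+BK_0(\alpha')$ is not Hurwitz. On the common reachable subspace, this matrix agrees with the Hurwitz matrix $A(\alpha')+\lambda I+BK_0(\alpha')$. It is also Hurwitz on the quotient, a contradiction. Now apply Theorem 7.

(ii) Append $\dot\eta=u'$ and $u=[I\ \ 0]\eta$, with $\eta$ of dimension $\max\{n_u,4\}$. The extended polytope satisfies Assumption 1, and each of its plants is stabilizable by the Hautus test. Apply (i). $\square$

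## 4 Comparative example

This section compares the proposed feedback with robust designs and tests Assumption 1. For $m\ge1$, put
$$J=\begin{bmatrix}0&-I_m\\ I_m&0\end{bmatrix},\qquad F_*=I+1000J,\qquad C_*=\begin{bmatrix}1.2I_m\\0\end{bmatrix}.$$
Let $\mathcal C\subset\mathbb R^{2m\times m}$ be a polytope that contains the Frobenius ball of radius $1$ and lies in the ball of radius $1.1$. Consider
$$\dot z=Fz+Cv,\qquad (F,C)\in\operatorname{co}\big((\{-I\}\times\mathcal C)\cup\{(F_*,C_*)\}\big),\tag{12}$$
and its extension with a known input matrix,
$$\dot z=Fz+Cv,\qquad \dot v=Dv+u,\qquad |D_{ij}|\le L.\tag{13}$$

All these plants are stabilizable. To see this, give the vertex $(F_*,C_*)$ weight $1-t$. If $t>1/2$, then $F$ is Hurwitz. If $t\le1/2$, identify $\mathbb R^{2m}$ with $\mathbb C^m$. Then $C$ is a complex square matrix within $1.1t$ of $1.2(1-t)I$, hence invertible. So $[C\ \ JC]$ is invertible and $(F,C)$ is controllable.

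For $m\ge4$, Corollary 9 therefore solves Problem 1 for (13), whatever the value of $L$. This should be compared with the following.

**Proposition 10.**

*(i) For any $m$, no continuous $v=k(z)$ globally asymptotically stabilizes all the plants (12).*

*(ii) For $m=1$, no continuous $u=k(z,v)$ does so for (13).*

*(iii) For any $m$ and all large $L$, no constant gain does so for (13).*

*(iv) For any $m$, no globally Lipschitz $k$ stabilizes (13) under arbitrary parameter variations.*

**Proof.** We first show that a solution of $\dot z=F_*z+C_*v$ with $z(0)\ne0$ is unbounded if
$$|v(t)|\le1.05\max_{t'\le t}|z(t')|\quad\text{for all }t\ge0.\tag{14}$$
Let $h=\pi/1000$ and $z_j=z(jh)$, and suppose $|z|\le1.02|z_j|$ up to time $jh$. Since $\frac d{dt}|z|\le|z|+1.2|v|$, this bound persists up to time $(j+1)h$, and $|v|\le1.1|z_j|$ meanwhile. The mean of $|C_*^T\exp(1000Jt)z_j|^2$ over $[0,h]$ is $1.2^2|z_j|^2/2$. Variation of constants, projected on the freely rotating direction of $z_j$, and the Cauchy–Schwarz inequality give
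$$|z_{j+1}|\ge\exp(h)\big(1-1.32h/\sqrt2\big)|z_j|\ge(1+0.05h)|z_j| .$$
The claim follows by induction.

Note also that if $v\ne0$ and $|v|\ge|z|$, then the plant $(-I,zv^T/|v|^2)$ belongs to (12) and has $\dot z=0$ at $(z,v)$.

(i) To avoid nonzero equilibria, $k$ must satisfy $|k(z)|<|z|$ for $z\ne0$. Then (14) holds at the vertex $(F_*,C_*)$.

(ii) Take $D=0$. To avoid nonzero equilibria, $k$ must be nonzero on the two connected half-cones $\{v\ne0,\ |v|\ge|z|\}$. Stability of the plant $(-I,0)$ on the axis $z=0$ fixes the sign: $vk<0$ on both. So $|v|$ decreases there. A solution with $v(0)=0$ at the vertex $(F_*,C_*)$ therefore satisfies (14).

(iii) Suppose $u=K_1z+K_2v$ is stabilizing. The plants with $(F,C)=(-I,0)$ force $K_2+D$ to be invertible for all $D$, so $\|K_2^{-1}\|<1/L$. The absence of nonzero equilibria for $D=0$ forces $\Gamma=-K_2^{-1}K_1$ to satisfy $\|\Gamma\|<1$. The closed-loop eigenvalues for $(F_*,C_*)$ and $D=0$ are the zeros in $s$ of
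$$\det\begin{bmatrix}sI-F_*&-C_*\\-\Gamma&I-sK_2^{-1}\end{bmatrix}.$$
If such gains existed for arbitrarily large $L$, a subsequence of these polynomials would converge to $\det(sI-F_*-C_*\Gamma_\infty)$, with $\|\Gamma_\infty\|\le1$. The trace of $F_*+C_*\Gamma_\infty$ is at least $0.8m$, so the limit has a zero in the open right half-plane. This contradicts Hurwitz's theorem on zeros of limits.

(iv) Take $D=0$, $v(0)=0$ and $z(0)\ne0$. Use $(F_*,C_*)$ until $|v|=1.05|z|$. Then use $(-I,zv^T/|v|^2)$, which freezes $z$, until $|v|=|z|$, and repeat. With the frozen intervals deleted, (14) holds. So $z$ is unbounded if the unfrozen time is infinite, and stays away from zero if it is finite. $\square$

By (iii) and (iv), the feedback that exists for $m\ge4$ and large $L$ is necessarily nonlinear, and no parameter-independent Lyapunov function certifies it. By (i) and (ii), neither half of Assumption 1 can be deleted.

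## 5 Conclusion

For continuous-time polytopic systems with a constant parameter and a known input matrix of rank at least four, stabilizability of each plant is necessary and sufficient for global exponential stabilization by one memoryless, time-invariant feedback. Such a feedback can also reproduce the state response of a gain schedule based on the reachable part of the plant. With one input, or with an uncertain input matrix, a continuous time-invariant controller may need memory, but never more than $\max\{n_u,4\}$ states. We have not settled ranks two and three, nor how much control effort must be spent to do without adaptation.
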